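# The Price of Robustness under Distribution-Based Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a worst-case expected cost grows when a distribution function on $\mathbb R^m$, $m\ge2$, may move by $r$ in the Kolmogorov, Lévy, or hypo-distance. All distributions live on a compact box, on which the nominal one has a positive continuous density. For sufficiently regular costs with jumps ($k=1$) or kinks ($k=2$, $m\ge3$), the growth is $(\Pi+o(1))r^{k/m}$, where $\Pi$ is an explicit surface integral. Indicators of convex bodies, piecewise affine functions, and convex semialgebraic functions qualify. The limit is found for Kolmogorov and Lévy balls, stochastic dominance bands, and the hypo-distance based on the max-norm. For the Euclidean hypo-distance, the constant is located within an explicit factor. For every nonconstant continuous piecewise affine cost, the growth is $r^{2/j}$ up to a logarithmic factor, where $j$ is the largest number of coordinates entering a single kink, or $2$ if that is larger. Both results pass to minsup problems in which the decision acts by affine changes of the random parameters. Finally, with $\nu$ observations, no uniformly valid confidence band for the distribution function has a price of smaller order than $\nu^{-1/j}$ for such a cost.

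**Key words.** stochastic ambiguity, price of robustness, hypo-distance, Lévy metric, two-stage programs, chance constraints, Bernoulli splines

**AMS subject classifications.** 90C15, 90C31, 90C47, 41A44, 11K38

## 1. Introduction

Royset and Wets [23] proposed to express stochastic ambiguity through multivariate distribution functions and to measure it by the hypo-distance. The approach needs no moments, it metrizes weak convergence, and it gives confidence sets of radius $O(\nu^{-1/2})$ from $\nu$ observations in any dimension. One of its aims is to quantify the price of robustness [5], the amount by which ambiguity raises the optimal value. The explicit estimates in [23, Theorem 5.6 and Corollary 5.7] require the objective to be Lipschitz in the distribution. They leave open what the price is for the expected costs of stochastic programming, whose integrands have kinks and jumps.

We answer this for distributions on a compact box in $\mathbb R^m$ when the nominal density $p$ is positive and continuous. As an instance, let $f$ be a convex piecewise affine cost whose gradient jumps by $a$ across a surface $\Sigma$ with unit normal $n$. For $m\ge3$, the worst-case expectation over a Kolmogorov ball of radius $r$ exceeds the nominal one by

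$$
\frac1{24}\Big(\frac{2r}{\beta_m}\Big)^{2/m}\int_\Sigma a\,p^{1-2/m}\,|n_1\cdots n_m|^{2/m}\,d\mathcal H^{m-1}+o(r^{2/m}). \tag{1}
$$

Here $m!\,\beta_m$ is the oscillation on $[0,1]$ of the $m$th Bernoulli polynomial. Section 4 proves such formulas for curved kinks, for jumps, and for other ambiguity sets.

The integral in (1) vanishes if every kink omits some coordinate, as happens in sparse models. Our second main result gives the exponent for all nonconstant continuous piecewise affine costs. It is $2/j$, where $j\ge2$ counts the coordinates entering the densest kink. The dimension $m$ and the way kinks meet along faces of lower dimension do not affect the exponent. In particular, the Lipschitz requirement fails as soon as one kink inside the box involves three random parameters.

Small-radius expansions are known for divergence and Wasserstein ambiguity; see [2, 6, 14] and their references. Ambiguity sets derived from goodness-of-fit tests are studied in [4], and stability under discrepancy distances is surveyed in [22]. The closest results come from discrepancy theory. For Lipschitz costs, the bound $O(r^{1/m})$ goes back to Proinov [21], and Pagès and Panloup [20] prove it for arbitrary pairs of distributions on a cube. For indicators of convex sets the exponent is also $1/m$, and it cannot be improved [18, 25]. Kinks in three or more variables are known to have infinite Hardy–Krause variation [19], which is an obstacle in two-stage programming [15]. Our results differ in three respects. (i) They give the limit for each individual cost, in place of a bound over a class. (ii) They identify the exponent for every continuous piecewise affine cost. (iii) They tell which nominal solutions survive robustification. We know of no earlier result of these kinds for multivariate distribution functions.

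Several tools are borrowed. The constants come from Hörmander's one-sided form of Kolmogorov's inequality [16]. We include a proof by Cavaretta's method [7, 8] and then pass to a dual form, in the spirit of Domar [9]. The localization follows the blow-up method of Fonseca and Müller [12], and section 5 uses the rationality of Fourier transforms of cones [3].

Two matters remain unsettled. For the Euclidean hypo-distance of [23], we bound the leading constant but do not show that it exists. We also do not determine the best logarithmic factor for sparse costs.

Section 2 fixes the setting. Section 3 solves a one-dimensional extremal problem, from which section 4 derives the exact price. Section 5 treats piecewise affine costs, and section 6 turns to minsup problems and sampling.

## 2. Problem formulation and examples

Throughout, $m\ge2$ and $\Xi\subset\mathbb R^m$ is a product of nondegenerate compact intervals. We write $\operatorname{cd}(\Xi)$ for the distribution functions of probability measures on $\Xi$. The nominal $F\in\operatorname{cd}(\Xi)$ has a density $p$ that is positive and continuous on $\Xi$ and zero elsewhere. Hence $F$ is Lipschitz on $\mathbb R^m$ and $C^1$ on $\operatorname{int}\Xi$. The *price* of $D\subset\operatorname{cd}(\Xi)$ for a cost $f$ is

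$$
\Delta(f,D):=\sup_{G\in D}\int f\,dG-\int f\,dF .
$$

### 2.1. Ambiguity sets

The Kolmogorov distance is $d^K(F,G)=\sup|F-G|$. With $\mathbf 1=(1,\dots,1)$, the Lévy distance $d^L(F,G)$ is the least $\eta\ge0$ such that, for all $\xi$,

$$
F(\xi-\eta\mathbf 1)-\eta\le G(\xi)\le F(\xi+\eta\mathbf 1)+\eta. \tag{2}
$$

The hypo-distance is $d^h=\int_0^\infty d_\rho\, e^{-\rho}d\rho$, where

$$
d_\rho(F,G)=\max_{\|z\|\le\rho}\big|\operatorname{dist}(z,\operatorname{hypo}F)-\operatorname{dist}(z,\operatorname{hypo}G)\big|
$$

and $\|(\xi,\xi_0)\|=\max\{\|\xi\|_2,|\xi_0|\}$. Using $\|\xi\|_\infty$ in place of $\|\xi\|_2$ gives the *max-norm hypo-distance* $d^\infty$. Fix $\rho_0\ge1$ with $\|\xi\|_2\le\rho_0$ on $\Xi$. On $\operatorname{cd}(\Xi)$,

$$
e^{-\rho_0}d^L\le d^h\le\sqrt m\,d^L,\qquad e^{-\rho_0}d^L\le d^\infty\le d^L. \tag{3}
$$

The first pair follows from [23, Theorem 3.5]. In both pairs, the lower bound comes from testing $d_{\rho_0}$ at points of the two graphs over $\Xi$, and the upper bound comes from the Hausdorff distance between the hypographs. Since $F$ is Lipschitz, also $d^L(F,G)\le d^K(F,G)\le Cd^L(F,G)$. A *ball* is a closed ball in $\operatorname{cd}(\Xi)$, centered at $F$ unless stated otherwise.

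We call $\{D_r\}_{r>0}$ a *family of bands of width* $w$ if

$$
D_r=\{G\in\operatorname{cd}(\Xi): r\,l_r\le G-F\le r\,u_r\},
$$

where $l_r\le0\le u_r$ are uniformly bounded Borel functions that converge as $r\downarrow0$, locally uniformly on $\operatorname{int}\Xi$, to continuous functions $l,u$ with $u-l=w$.

*Example 1: Three families of bands.* Kolmogorov balls have width $2$. By (2), Lévy balls have width

$$
w_L:=2(1+\partial_1F+\dots+\partial_mF).
$$

If $F_0\le F\le G_0$ are continuous distribution functions, then the first-order dominance constraints $(1-r)F+rF_0\le G\le(1-r)F+rG_0$ define bands of width $G_0-F_0$.

### 2.2. Costs with jumps and kinks

Let $k\in\{1,2\}$ and $K(y,H):=y+[-H,H]^m$. For $a\in\mathbb R$, let $\kappa_a$ be the smallest upper semicontinuous function on $\mathbb R$ that equals $as^{k-1}$ for $s>0$ and $0$ for $s<0$.

**Definition 2.1 (regular costs).** A bounded Borel function $f$ with compact support is *$k$-regular* if there are a countably $(m-1)$-rectifiable Borel set $\Sigma$ with Borel unit normal $n$, a Borel function $a$ on $\Sigma$, and a finite measure $\mu=\mu_0+\theta\,\mathcal H^{m-1}|_\Sigma$, with $\mu_0$ absolutely continuous, $\theta>0$, and $\theta\ge|a|$, such that the following hold.

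- **(R1)** For all $y$ and $0<H\le1$, some polynomial $\pi$ of degree less than $k$ satisfies $\sup_{K(y,H)}|f-\pi|\le H^{k-m}\mu(K(y,2H))$.
- **(R2)** For Lebesgue-a.e. $y$, some polynomial $\pi_y$ of degree at most $k$ satisfies $\sup_{K(y,H)}|f-\pi_y|=o(H^k)$.
- **(R3)** For $\mathcal H^{m-1}$-a.e. $y\in\Sigma$, there is a polynomial $\pi_y$ of degree less than $k$ such that $f_H(z):=H^{1-k}(f-\pi_y)(y+Hz)$ converges in $L^1_{\rm loc}$ to $\kappa_{a(y)}(n(y)\cdot z)$ as $H\downarrow0$, and
$$\limsup_{H\downarrow0,\ z'\to z}f_H(z')\le\kappa_{a(y)}(n(y)\cdot z)\quad\text{for all }z.$$

A function is *$k$-regular on $\Xi$* if it agrees with a $k$-regular function on a neighborhood of $\Xi$.

Thus $a$ is the jump of $f$ when $k=1$ and the jump of its normal derivative when $k=2$. Piecewise affine functions always have finitely many pieces in this paper.

**Proposition 2.2 (sufficient conditions).** *The following functions on $\mathbb R^m$ are $2$-regular on $\Xi$:*

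(i) *finite convex functions whose Hessian measure has no Cantor part, in particular semialgebraic ones;*

(ii) *continuous piecewise affine functions.*

*The following are $1$-regular on $\Xi$:*

(iii) *$\pm1_E$, where $E$ is the closure of a bounded Lipschitz domain, for instance a convex body;*

(iv) *locally bounded lower semicontinuous functions that are affine on each open cell of a finite hyperplane arrangement.*

The proof is in the appendix.

*Example 2: Recourse.* Let $f(\xi)=\min\{c\cdot z: Wz=\xi-Tx,\ z\ge0\}$, with nonempty bounded dual feasible set. Then (ii) applies. The kinks correspond to edges of the dual polytope and are normal to them. Mixed-integer recourse functions that are finite everywhere and have finitely many integer choices fall under (iv).

## 3. Foundations in one dimension

Near a kink, a nearly worst perturbation of $F$ will be a function of the normal coordinate alone. The band limits its oscillation, and nonnegativity of the density bounds its highest derivative from below. We first solve this model problem.

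For $q\ge2$, let $B_q$ be the Bernoulli polynomial, let $\{s\}$ be the fractional part of $s$, and put

$$
b(s):=-B_q(\{s\})/q!,\qquad\beta_q:=\max b-\min b .
$$

For example, $\beta_2=1/8$, $\beta_3=\sqrt3/108$, and $\beta_4=1/384$. We have $b^{(q)}=-1+\sum_{i\in\mathbb Z}\delta_i$ and $b^{(q-1)}(s)=\frac12-\{s\}$. The function $b^{(q-2)}$ ranges from $-1/12$, at the integers, to $1/24$, at the half-integers. Accordingly, define

$$
\gamma(a):=|a|/2\quad(k=1),\qquad\gamma(a):=\max\{a/24,\,-a/12\}\quad(k=2).
$$

**Proposition 3.1 (Hörmander's inequality [16]).** *Suppose that a measurable $\psi:\mathbb R\to\mathbb R$ takes values in an interval of length $\beta_q$ and $\psi^{(q)}\ge-1$ as a distribution. Then $|\psi^{(q-1)}|\le1/2$. If $q\ge3$, then also $-1/12\le\psi^{(q-2)}\le1/24$.*

*Proof.* Add a constant so that $\min b\le\psi\le\max b$, and note that $\min b<0<\max b$. Mollify $\psi$, which makes all its derivatives bounded. Then multiply by a constant slightly less than $1$ and by a slowly varying cutoff, and extend periodically. This reduces the claim to smooth $\psi$ of integer period $N$ with $\min b<\psi<\max b$ and $\psi^{(q)}>-1$.

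For any $\tau$, the function $v=b(\cdot+\tau)-\psi$ has alternating strict signs at $2N$ points of a period. By Rolle's argument, so do its derivatives up to order $q-1$. Now $v^{(q-1)}$ strictly decreases between the $N$ knots $-\tau+\mathbb Z$ of a period, so it can pass from negative to positive only at a knot. It must therefore do so at every knot. At the knot $-\tau$, this says that $|\psi^{(q-1)}(-\tau)|<1/2$.

Let $q\ge3$. By the preceding paragraph, $v^{(q-2)}$ has exactly $N$ local minima, at the knots, and $N$ local maxima. Because it alternates at $2N$ points, all the minima are negative and all the maxima are positive. The first fact gives $\psi^{(q-2)}(-\tau)>-1/12$. Next let $s_0$ maximize $\psi^{(q-2)}$ and take $\tau=\frac12-s_0$. Then $v^{(q-1)}(s_0)=0$, so $s_0$ is one of the maxima of $v^{(q-2)}$. Hence $\psi^{(q-2)}(s_0)<1/24$. ∎

**Proposition 3.2 (primal and dual profiles).** *Let $q>k$, $a\in\{-1,1\}$, and $\varepsilon\in(0,1)$.*

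(i) *There is a smooth periodic $\Phi$ with oscillation at most $\beta_q$ such that $\Phi^{(q)}\ge-1$ and $(-1)^ka\,\Phi^{(q-k)}(0)\ge(1-\varepsilon)\gamma(a)$.*

(ii) *There is a smooth $g\ge\kappa_a$, equal to $\kappa_a$ outside a compact set, such that*

$$
\int(g-\kappa_a)+\frac{\beta_q}2\int|g^{(q)}|\le(1+\varepsilon)\gamma(a). \tag{4}
$$

*Proof.* For (i), mollify and shift $b$.

For (ii), the functions $g$ described form a convex set. The left side of (4) is the maximum of

$$
\Lambda(g,\psi)=\int(g-\kappa_a)+(-1)^q\int\psi\,g^{(q)}
$$

over the weak\* compact ball $\|\psi\|_\infty\le\beta_q/2$. The function $\Lambda$ is affine in each variable and weak\* continuous in $\psi$. By the minimax theorem [11], it suffices to show that $\inf_g\Lambda(g,\psi)\le\gamma(a)$ for each such $\psi$.

If $1+\psi^{(q)}$ is not a nonnegative distribution, adding nonnegative test functions to $g$ drives $\Lambda$ to $-\infty$. Otherwise Proposition 3.1 applies. Let $\varrho_\delta$ be an even mollifier supported in $[-\delta,\delta]$. For $k=1$, take $g=(\kappa_a*\varrho_\delta)(\cdot+a\delta)$. For $k=2$, take $g=\kappa_a*\varrho_\delta+\delta\zeta$, where $\zeta\ge0$ is a fixed test function equal to $1$ on $[-1,1]$. In each case $g\ge\kappa_a$, and $\Lambda(g,\psi)$ is $O(\delta)$ plus an average of $(-1)^ka\psi^{(q-k)}$. That average is at most $\gamma(a)$. ∎

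## 4. Exact price of robustness

Two distribution functions determine the difference of their measures through $\partial_1\cdots\partial_m(G-F)$. We work with a general differential operator, which later handles sparse kinks and varying decisions.

### 4.1. A general estimate

Let $A^\nu\to A$ be homogeneous polynomials of degree $q$ on $\mathbb R^m$, and let $r^\nu\downarrow0$. Let $p^\nu\ge0$ and $l^\nu\le0\le u^\nu$ be uniformly bounded Borel functions, and put $P^\nu=p^\nu d\xi$. A nonnegative Radon measure $Q$ is *admissible* if

$$
Q-P^\nu=A^\nu(\nabla)\psi\quad\text{for some measurable $\psi$ with }\ r^\nu l^\nu\le\psi\le r^\nu u^\nu .
$$

It is *smoothly admissible* if, moreover, $\psi$ is smooth and has compact support in $\{p^\nu>0\}$. Write $\overline p(y)$ and $\underline p(y)$ for the upper and lower limits of $p^\nu(\xi)$ as $\nu\to\infty$ and $\xi\to y$, and likewise for $l^\nu$ and $u^\nu$. Set $\overline w=\overline u-\underline l$ and $\underline w=\underline u-\overline l$.

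**Theorem 4.1 (general estimate).** *Let $f$ be $k$-regular, let $q>k$, and let $M^\nu$ be affine maps that tend to the identity. Put*

$$
I(p,w):=\int_\Sigma\gamma(a)\,p^{1-k/q}\big(w\,|A(n)|/\beta_q\big)^{k/q}\,d\mathcal H^{m-1}.
$$

*Let $V^\nu$ and $V_0^\nu$ be the suprema of $\int f\circ M^\nu\,d(Q-P^\nu)$ over admissible and smoothly admissible $Q$, respectively. Then*

$$
\limsup_\nu\,(r^\nu)^{-k/q}V^\nu\le I(\overline p,\overline w),\qquad\liminf_\nu\,(r^\nu)^{-k/q}V_0^\nu\ge I(\underline p,\underline w).
$$

*Proof.* Let $B^\nu$ be the linear part of $M^\nu$. Transporting all data by $M^\nu$ replaces $A^\nu$ by $A^\nu((B^\nu)^{\mathsf T}\,\cdot\,)/|\det B^\nu|$ and changes none of the limits. We may thus take $M^\nu$ to be the identity.

Fix $\varepsilon\in(0,1/3)$ and $L\ge1$. Write $r=r^\nu$, $P=P^\nu$, $\mathcal A=A^\nu(\nabla)$, and $\beta=\beta_q$, and put

$$
h=r^{1/q},\qquad H=Lh .
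$$

Take a smooth $\chi\ge0$, supported in $(-1,1)^m$, whose integer translates sum to $1$. For $i\in\mathbb Z^m$, put

$$
\chi_i=\chi(\cdot/H-i),\quad K_i=K(Hi,H),\quad K_i^*=K(Hi,4H),\quad\mu_i=\mu(K(Hi,5H)).
$$

Constants $C$ and $C_\varepsilon$ do not depend on $\nu$, $i$, $L$, or the point $y$ below. In particular, $\sum_i\mu_i\le C$. The symbol $o(\cdot)$ refers to $\nu\to\infty$ with $\varepsilon,L,y$ fixed, uniformly in admissible $Q$ and in those $i$ with $y\in K_i^*$.

For $y\in\Sigma$, let $s(\xi)=n(y)\cdot(\xi-y)$ and $Y_i(t)=\int_{\{s=t\}}\chi_i\,d\mathcal H^{m-1}$. Then $|Y_i^{(d)}|\le CH^{m-1-d}$ for $d\le q$. A finite measure $\sigma=\vartheta\,\mathcal H^{m-1}|_\Sigma$ has the tangent measure $\vartheta(y)\mathcal H^{m-1}|_{n(y)^\perp}$ at a.e. $y\in\Sigma$ [1, section 2.11]. Therefore, for a.e. $y\in\Sigma$ and large $\nu$,

$$
\int\chi_i\,d\sigma=\vartheta(y)Y_i(0)+o(H^{m-1}),\qquad\mu_i\ge\theta(y)H^{m-1}/C. \tag{5}
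$$

*Step 1: Reduction to cells.* Let $Q$ be admissible. Testing $Q-P=\mathcal A\psi$ against a bump of width $H$ gives $(P+Q)(K_i)\le CH^m$. Testing it against $\chi_i\pi$, for a polynomial $\pi$ of degree at most $2$, gives

$$
\Big|\int\chi_i\pi\,d(Q-P)\Big|\le CL^{-q}\int_{K_i}|\pi|\,d\xi. \tag{6}
$$

By (R1), there are polynomials $\pi_i$ of degree less than $k$, all but finitely many of them zero, such that

$$
\sup_{K(Hi,2H)}|f-\pi_i|\le CH^{k-m}\mu(K_i^*). \tag{7}
$$

Put $f_0=\sum_i\chi_i\pi_i$. On $K_i$ we have $\mathcal Af_0=\mathcal A\sum_{i'}\chi_{i'}(\pi_{i'}-\pi_i)$, where only neighbors $i'$ of $i$ contribute. By (7), $\int|\mathcal Af_0|\le CH^{k-q}$. Since $rH^{k-q}\le h^k/L$,

$$
V^\nu\le\sum_iT_i+Ch^k/L,\qquad T_i:=\sup_Q\int\chi_i(f-\pi_i)\,d(Q-P). \tag{8}
$$

Define $\sigma_\varepsilon=\vartheta_\varepsilon\mathcal H^{m-1}|_\Sigma$, where

$$
\vartheta_\varepsilon=(1+\varepsilon)\gamma(a)(\overline p+\varepsilon)^{1-k/q}\big((\overline w|A(n)|+\varepsilon)/\beta\big)^{k/q}.
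$$

We claim that, for $\mu$-a.e. $y$ and all large $\nu$,

$$
T_i\le h^k\Big(\int\chi_i\,d\sigma_\varepsilon+C_\varepsilon\mu_i/L\Big)\quad\text{whenever }y\in K_i^*. \tag{9}
$$

This yields the upper bound, as follows. Let $E^\nu$ be the union of the cubes $K_i^*$ for which the inequality in (9) fails. By the claim and dominated convergence, $\mu(E^\nu)\to0$. By (7) and bounded overlap, the corresponding $T_i$ sum to at most $CH^k\mu(E^\nu)=o(h^k)$. Thus (8) gives $\limsup h^{-k}V^\nu\le\sigma_\varepsilon(\mathbb R^m)+C_\varepsilon/L$. Let $L\to\infty$ and then $\varepsilon\to0$.

*Step 2: Proof of (9).* It suffices to consider two kinds of points. At the first kind, (R2) holds and $\mu_0$ has positive density, so that $\liminf\mu_i/H^m>0$. At the second kind, $y\in\Sigma$ and both (R3) and (5) hold, with $\sigma=\sigma_\varepsilon$. In either case $\int_{K_i}|f-\pi_y|\le CH^k\mu_i$ for large $\nu$. By (6) and (7), replacing $\pi_i$ by $\pi_y$ changes $T_i$ by at most $Ch^k\mu_i/L$. At a point of the first kind, what remains is $o(H^{k+m})$, and (9) follows.

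At a point of the second kind, write $a=a(y)$ and $n=n(y)$, and set

$$
p_*=\overline p(y)+\varepsilon,\qquad\lambda^q=\frac{\overline w(y)|A(n)|+\varepsilon}{\beta p_*}.
$$

Then $1/C_\varepsilon\le\lambda\le C_\varepsilon$. Take $g$ from Proposition 3.2 for the sign of $a$ (either sign if $a=0$), and denote the two integrals in (4) by $J_0$ and $J_1$. Let

$$
\tilde g=|a|(\lambda h)^{k-1}g\big(s/(\lambda h)\big).
$$

The function $z\mapsto H^{1-k}\tilde g(y+Hz)$ does not depend on $\nu$ and is a continuous majorant of $\kappa_a(n\cdot z)$. By (R3) and compactness, $f-\pi_y\le\tilde g+o(H^{k-1})$ uniformly on $K_i$. We use this for $Q$, and the $L^1$ convergence in (R3) for $P$, to obtain

$$
\int\chi_i(f-\pi_y)\,d(Q-P)\le\int\chi_i\big(\tilde g-\kappa_a(s)\big)dP+\int\chi_i\tilde g\,d(Q-P)+o(h^kH^{m-1}). \tag{10}
$$

The function $\tilde g-\kappa_a(s)$ is nonnegative and vanishes outside the slab $|s|\le C_\varepsilon h$, on which $Y_i(s)\le Y_i(0)+C_\varepsilon H^{m-1}/L$. For large $\nu$, the first term on the right of (10) is therefore at most

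$$
p_*|a|(\lambda h)^kJ_0Y_i(0)+C_\varepsilon|a|h^kH^{m-1}/L. \tag{11}
$$

In the second term we may subtract a constant from $\psi$. Hence that term is at most $r(\overline w(y)/2+o(1))\int|\mathcal A(\chi_i\tilde g)|$. Expand by Leibniz's rule, and consider a term with $d\ge1$ derivatives on $\chi_i$.

- If $q-d\ge k$, the term is supported in the slab, and its integral is at most $C_\varepsilon|a|h^{k-q}H^{m-1}L^{-d}$.
- If $q-d<k$, the term is bounded by $C_\varepsilon|a|H^{k-1-q}$ on $K_i$, and its integral is at most $C_\varepsilon|a|h^{k-q}H^{m-1}L^{k-q}$.

Adding the term with $d=0$ gives

$$
\int|\mathcal A(\chi_i\tilde g)|\le|A^\nu(n)|\,|a|(\lambda h)^{k-q}J_1Y_i(0)+C_\varepsilon|a|h^{k-q}H^{m-1}/L. \tag{12}
$$

Since $\overline w(y)|A(n)|\le\beta p_*\lambda^q$, the main terms from (11) and (12) contribute at most

$$
p_*|a|(\lambda h)^k(J_0+\beta J_1/2)\,Y_i(0)\le h^k\vartheta_\varepsilon(y)Y_i(0)
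$$

to (10). By (5) and $|a|\le\theta(y)$, all remaining terms are at most $C_\varepsilon h^k\mu_i/L$ for large $\nu$. This proves (9).

*Step 3: The lower bound.* Call $v$ *feasible for cell $i$* if $v=0$, or if $p^\nu>0$ on $K_i$ and $v=\chi_i\psi$ for a smooth $\psi$ such that

$$
rl^\nu\le\psi\le ru^\nu\ \text{ on }K_i,\qquad\mathcal Av\ge-\big((1-\varepsilon)\chi_i+\varepsilon3^{-m}1_{K_i}\big)p^\nu .
$$

Let $S_i\ge0$ be the supremum of $\int f\,\mathcal Av$ over such $v$. A finite sum of feasible functions, one for each cell, lies between $rl^\nu$ and $ru^\nu$, and its image under $\mathcal A$ is at least $-p^\nu$. Hence $V_0^\nu\ge\sum_iS_i$.

Let $\Sigma_\varepsilon$ be the part of $\Sigma$ on which $\underline p$, $\underline w$, and $|A(n)|$ are all at least $\varepsilon$. Let $\vartheta$ be the integrand of $I(\underline p,\underline w)$, and put $\sigma=\vartheta\,\mathcal H^{m-1}|_{\Sigma_\varepsilon}$. Take $y\in\Sigma_\varepsilon$ at which (R3) and (5) hold, and now set

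$$
p_*=\underline p(y),\qquad\lambda^q=\frac{\underline w(y)|A(n)|}{\beta p_*},\qquad\psi=r\Big[t_0+\frac{(1-2\varepsilon)p_*\lambda^q}{A(n)}\,\Phi\Big(\frac s{\lambda h}\Big)\Big],
$$

with $\Phi$ from Proposition 3.2 for the sign of $a$. Again $1/C_\varepsilon\le\lambda\le C_\varepsilon$.

The oscillation of $\psi/r$ is at most $(1-2\varepsilon)\underline w(y)$. We can thus choose $t_0$ so that its range is a compact subset of $(\overline l(y),\underline u(y))$. For large $\nu$, the band constraints then hold on $K_i$, and there

$$
\mathcal A\psi=\frac{A^\nu(n)}{A(n)}(1-2\varepsilon)p_*\,\Phi^{(q)}\Big(\frac s{\lambda h}\Big)\ge-(1-\varepsilon)p^\nu .
$$

Moreover, $|\mathcal A(\chi_i\psi)-\chi_i\mathcal A\psi|\le C_\varepsilon/L$, and $p^\nu\ge\varepsilon/2$ on $K_i$. So $v=\chi_i\psi$ is feasible once $L$ exceeds a threshold depending only on $\varepsilon$.

We have $\int\pi_y\mathcal Av=0$ and $|\mathcal Av|\le C_\varepsilon$. Regard $\psi$ as a function of $s$. By (R3) and integration by parts,

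$$
\int f\,\mathcal Av=(-1)^ka\,A^\nu(n)\,(\psi Y_i)^{(q-k)}(0)+o(h^kH^{m-1}).
$$

The terms in which $Y_i$ is differentiated contribute at most $C_\varepsilon|a|h^kH^{m-1}/L$ in absolute value. The other term is at least $(1-3\varepsilon)\gamma(a)p_*(\lambda h)^kY_i(0)$, up to $o(h^kH^{m-1})$. Since $\gamma(a)p_*\lambda^k=\vartheta(y)$, (5) gives

$$
S_i\ge h^k\Big((1-3\varepsilon)\int\chi_i\,d\sigma-C_\varepsilon\mu_i/L\Big)
$$

for large $\nu$. As in Step 1, the $\sigma$-measure of the union of the cells where this fails tends to zero. On those cells we use $S_i\ge0$. Hence $\liminf h^{-k}V_0^\nu\ge(1-3\varepsilon)\sigma(\mathbb R^m)-C_\varepsilon/L$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

### 4.2. Bands and balls

For $f$ that is $k$-regular on $\Xi$, define

$$
\Pi(f,w):=\beta_m^{-k/m}\int_{\Sigma\cap\operatorname{int}\Xi}\gamma(a)\,p^{1-k/m}\,\big(w\,|n_1\cdots n_m|\big)^{k/m}\,d\mathcal H^{m-1}.
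$$

From here on, $M_r$ denotes any family of affine maps that tend to the identity as $r\downarrow0$.

**Theorem 4.2 (exact price).** *Let $f$ be $k$-regular on $\Xi$ with $k<m$, and let $\{D_r\}$ be a family of bands of width $w$. Then*

$$
\lim_{r\downarrow0}r^{-k/m}\Delta(f\circ M_r,D_r)=\Pi(f,w).
$$

*In particular, the limit is $\Pi(f,2)$ for Kolmogorov balls and $\Pi(f,w_L)$ for Lévy balls. For $d^h$-balls, the lower and upper limits lie between $m^{-k/(2m)}\Pi(f,w_L)$ and $e^{\rho_0k/m}\Pi(f,w_L)$.*

*Proof.* Apply Theorem 4.1 with $A^\nu(n)=n_1\cdots n_m$ and $p^\nu=p$. Each $G\in D_r$ is admissible with $\psi=G-F$. Conversely, a smoothly admissible measure has the distribution function $F+\psi\in D_r$. On $\operatorname{int}\Xi$, the upper and lower limits equal $p$ and $w$. Outside $\Xi$, $\overline p=0$. At a.e. point of $\Sigma\cap\partial\Xi$, the normal is a coordinate direction, so $A(n)=0$. The statement about $d^h$ follows from (3). ∎

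A hypo-distance ball has no fixed width, since it can trade accuracy near the origin for freedom farther out. In the max-norm this trade can be described exactly. Let

$$
R(\xi):=\min_{s\ge0}\max\{\|\xi-s\mathbf 1\|_\infty,\ F(\xi)+s\}.
$$

**Theorem 4.3 (max-norm hypo-distance).** *Let $f$ be $k$-regular on $\Xi$ with $k<m$, and let $D_r$ be the $d^\infty$-ball of radius $r$. Then*

$$
\lim_{r\downarrow0}r^{-k/m}\Delta(f\circ M_r,D_r)=\sup_t\ \Pi\big(f,(t\circ R)\,w_L\big),
$$

*where $t$ ranges over the nondecreasing functions $[0,\infty)\to[0,\infty)$ with $\int_0^\infty t(\rho)e^{-\rho}d\rho\le1$.*

The proof, a reduction to bands, is in the appendix.

*Example 3: Shortfall.* Let $m\ge3$, $x\ne0$, and $f(\xi)=\max\{x\cdot\xi-t,0\}$. The price of a Kolmogorov ball is

$$
\frac1{24}\Big(\frac{2r\,|x_1\cdots x_m|}{\beta_m}\Big)^{2/m}\frac1{\|x\|_2}\int_{\{x\cdot\xi=t\}}p^{1-2/m}\,d\mathcal H^{m-1}+o(r^{2/m}).
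$$

Robustification thus charges the squared geometric mean of the positions $|x_i|$.

*Example 4: Chance constraints.* For a convex body $E$, the least probability of $E$ over a Kolmogorov ball is

$$
\int_Ep\,d\xi-\frac12\Big(\frac{2r}{\beta_m}\Big)^{1/m}\int_{\partial E}p^{1-1/m}|n_1\cdots n_m|^{1/m}\,d\mathcal H^{m-1}+o(r^{1/m}).
$$

For each body, this gives the asymptotically sharp constant in the comparison of discrepancies in [18].

## 5. Piecewise affine costs

Let $f$ be continuous and piecewise affine. A *kink* is an $(m-1)$-dimensional common face of two pieces with different gradients. Let $j(f)$ be the least integer $j\ge2$ such that the normal of every kink meeting $\operatorname{int}\Xi$ has at most $j$ nonzero coordinates. In Example 2, this counts the dual multipliers that change along one edge.

A face of codimension $d$ may involve many more than $j$ coordinates. If it involves $N$ of them, a perturbation at scale $r^{1/N}$ along that face could gain $r^{(d+1)/N}$. This exceeds $r^{2/j}$ when $2N>(d+1)j$. The next lemma shows that the mixed derivative then vanishes, so no such gain occurs.

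### 5.1. Vanishing of mixed derivatives

**Lemma 5.1 (sparse arrangements).** *Let $j\ge2$, and let $f$ be a continuous function on a Euclidean space $V$ of dimension $d$ that is linear on each cell of a finite arrangement of hyperplanes through the origin. Suppose that each hyperplane contains all but at most $j$ members of the list $v_1,\dots,v_N\in V$. If $2N>(d+1)j$, then $\partial_{v_1}\cdots\partial_{v_N}f=0$ as a distribution.*

*Proof.* We use induction on $d$. Note that $N\ge2$. We may assume that no $v_i$ is zero, which settles $d=0$. If $d=1$, then $N>j$, so the arrangement is empty and $f$ is linear.

Let $d\ge2$. Near a point $y\ne0$, $f$ is a linear function plus a function of the same type on $V/\mathbb Ry$. By induction, $(\prod_{i\in S}\partial_{v_i})f$ is supported at the origin whenever $2|S|>dj$. Its Fourier transform is then a polynomial.

Group the $v_i$ into classes of parallel vectors, and call a class *heavy* if it has more than $j/2$ members. Suppose that $v$ and $v'$ lie in different heavy classes. Then every hyperplane contains $v$ or $v'$. The Hessian of $f$ is a measure on the hyperplanes with density proportional to $n\otimes n$, so $\partial_v\partial_{v'}f=0$ and we are done. Hence we may assume that at most one class is heavy.

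Almost everywhere, $f$ is a finite sum of linear functions times indicators of simplicial cones. In coordinates adapted to such a cone, the Fourier transform of a summand is a linear combination of the functions $1/(\eta_i\,\eta_1\cdots\eta_d)$, away from the coordinate hyperplanes. Consequently, off finitely many hyperplanes, $\hat f$ equals a rational function $\Psi$ that is homogeneous of degree $-d-1$. Its reduced denominator is a product of linear forms, each with exponent at most $2$.

We know that $\Psi(\eta)\prod_{i\in S}(v_i\cdot\eta)$ is a polynomial whenever $2|S|>dj$. Taking all indices shows that each form in the denominator is proportional to some $v_i\cdot\eta$. Removing one class that is not heavy still leaves $2|S|>dj$, so the form of that class does not occur. The denominator therefore has degree at most $2$. Since $-d-1\le-3$, this forces $\Psi=0$. The Fourier transform of $\partial_{v_1}\cdots\partial_{v_N}f$ is thus a polynomial that vanishes on an open set. ∎

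### 5.2. The exponent

Let $\mathcal P_j$ consist of the continuous functions, in any number of variables, that are affine on each cell of a finite arrangement of hyperplanes whose normals have at most $j$ nonzero coordinates. The *rank* of the arrangement at a point is the dimension of the span of the normals of the hyperplanes through that point.

For compact $U$, let $\omega(f,U,r)$ be the supremum of $|\int f\,d(Q-P)|$ over finite measures $P,Q$ on $U$ such that $P$ is at most Lebesgue measure and $|(Q-P)(J)|\le r$ for every product of intervals $J$. Constant factors in these two constraints can be absorbed by scaling both measures.

**Proposition 5.2 (upper estimate).** *Let $j\ge2$, let $f\in\mathcal P_j$, and suppose that the rank is at most $d$ at every point of a compact set $U$. Then $\omega(f,U,r)\le Cr^{2/j}\log^d(e/r)$ for $0<r\le1$.*

*Proof.* In this proof $m\ge1$ denotes the number of variables, and $\partial=\partial_1\cdots\partial_m$. A test function satisfies $\zeta(\xi)=\int_{\eta\le\xi}\partial\zeta(\eta)\,d\eta$. By Fubini's theorem, $|\int_J\zeta\,d(Q-P)|\le r\|\partial\zeta\|_1$ for every $J$. Hence affine functions contribute $O(r)$, and for $0\le\zeta\le1$,

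$$
\Big|\int\zeta f\,d(Q-P)\Big|\le\max\{1,\|\partial\zeta\|_1\}\,\omega(f,\operatorname{supp}\zeta,r). \tag{13}
$$

The norm $\|\partial\zeta\|_1$ is invariant under translations and dilations.

We use induction on $m+d$. By (13) and a partition of unity, it suffices to work near one point, say the origin, at which the rank is $d$. Keep only the hyperplanes through it, and let $V$ be the span of their normals. The jumps of $\nabla f$ lie in $V$. After subtracting an affine function, we may thus assume that $f$ is positively homogeneous and constant along $V^\perp$, and that $U$ is the unit ball. If $d=0$, then $f=0$. Let $d\ge1$.

*Case 1: $2m>(d+1)j$.* Apply Lemma 5.1 to the projections of the coordinate vectors onto $V$. It gives $\partial f=0$, so all rectangular increments of $f$ vanish. Thus $f$ is a signed sum of the functions obtained from it by setting a nonempty set of coordinates to zero. Each of these is a function of $m-1$ variables, lies in $\mathcal P_j$, and has rank at most $d$. Pass to the marginals of $P$ and $Q$ and use the induction hypothesis.

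*Case 2: $2m\le(d+1)j$.* Let $h=r^{1/m}$, and write $\xi=\xi'+\xi''\in V\oplus V^\perp$. Take a smooth, radially nonincreasing $\zeta$ on $V$ that equals $1$ for $\|\xi'\|_2\le1$ and $0$ for $\|\xi'\|_2\ge2$. Let $I\ge0$ be the least integer with $2^{-I}\le h$. On $U$,

$$
1=\zeta(2^I\xi')+\sum_{i=0}^{I-1}\big(\zeta(2^i\xi')-\zeta(2^{i+1}\xi')\big).
$$

On the support of the first term, $|f|\le Ch$. The part of that support in $U$ is covered by $Ch^{d-m}$ cubes of side $h$, each of $(P+Q)$-mass at most $3h^m$. This term therefore contributes at most $Ch^{d+1}\le Cr^{2/j}$.

Split the term of scale $\delta=2^{-i}>h$ by a periodic partition of unity of mesh $\delta$ in $\xi''$. At most $C\delta^{d-m}$ pieces meet $U$. Each is obtained from one fixed test function, with support $U_0$, by dilation by $\delta$ and translation along $V^\perp$. Since $\xi'\ne0$ on $U_0$, the rank there is at most $d-1$. By (13), scaling, and induction, each piece contributes at most

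$$
C\delta^{m+1}\omega(f,U_0,r/\delta^m)\le C\delta^{m+1-2m/j}\,r^{2/j}\log^{d-1}(e/r).
$$

Because $d+1-2m/j\ge0$, each scale contributes at most $Cr^{2/j}\log^{d-1}(e/r)$. There are at most $C\log(e/r)$ scales. ∎

For a test function $v\ge0$ supported in $\operatorname{int}\Xi$ and a nonempty $S\subset\{1,\dots,m\}$, let $\partial_S=\prod_{i\in S}\partial_i$ and $v_S(\xi)=\int_{\eta\le\xi}\partial_Sv(\eta)\,d\eta$. Thus $v_S$ is obtained by integrating $v$ in the coordinates outside $S$. It is bounded and nonnegative.

**Lemma 5.3 (lower estimate).** *Let $f$ be continuous, piecewise affine, and nonconstant on $\Xi$, and let $j=j(f)$. There are $v$ and $S$ such that the sets $D_r=\{G\in\operatorname{cd}(\Xi):|G-F|\le rv_S\}$ satisfy*

$$\liminf_{r\downarrow0}r^{-2/j}\Delta(f\circ M_r,D_r)>0.$$

*Proof.* If $j\ge3$, take a kink meeting $\operatorname{int}\Xi$ whose normal has a support $S$ of size $j$. Choose $v$ to be positive on a relatively open part of this kink. Apply the lower bound of Theorem 4.1 with $A^\nu(\nabla)=\partial_S$, $q=j$, $p^\nu=p$, and $u^\nu=-l^\nu=v$. The integral $I(p,2v)$ is positive. If $|\psi|\le rv$, then $p+\partial_S\psi$ has total mass $1$, and its distribution function differs from $F$ by at most $rv_S$.

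If $j=2$, choose $S=\{i\}$ and $v$ with $\int f\,\partial_iv\ne0$. For small $r$, both $F+rv_S$ and $F-rv_S$ lie in $D_r$, and one of them gains a positive multiple of $r$. ∎

**Theorem 5.4 (price for piecewise affine costs).** *Let $f$ be continuous, piecewise affine, and nonconstant on $\Xi$, and let $j=j(f)$. Let $D_r$ be the ball of radius $r$ in any of $d^K$, $d^L$, $d^h$, and $d^\infty$. There are $c,C>0$ such that, for all small $r$,*

$$
c\,r^{2/j}\le\Delta(f,D_r)\le C\,r^{2/j}\log^m(1/r).
$$

*Proof.* The four distances from $F$ are comparable, so consider $d^K$. The lower bound follows from Lemma 5.3.

For the upper bound, replace $f$ by its composition with the projection onto $\Xi$, which does not change it on $\Xi$. This composition lies in $\mathcal P_j$. A suitable arrangement consists of the facet hyperplanes of $\Xi$, the hyperplanes of the kinks meeting $\operatorname{int}\Xi$, and the hyperplanes obtained from the equations of the latter by freezing some coordinates at their bounds. Finally, $p$ is bounded, and $d^K(F,G)\le r$ implies that the two measures differ by at most $2^mr$ on every product of intervals. Proposition 5.2 applies with $d=m$. ∎

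When $j=m\ge3$, Theorem 4.2 removes the logarithm.

## 6. Solution estimates and sampling

### 6.1. Minsup-values and minsup-points

Let $X$ be a nonempty compact subset of a Euclidean space, let $c_0:X\to\mathbb R$ be lower semicontinuous, and consider

$$
\mathcal V(r):=\inf_{x\in X}\ \sup_{G\in D_r}\varphi(x,G),\qquad\varphi(x,G):=c_0(x)+\int f_x\,dG .
$$

An $\varepsilon$-minsup-point attains the infimum to within $\varepsilon$. We assume the following.

**(A)** Whenever $x^\nu\to x$ in $X$, there are affine maps $M^\nu$ tending to the identity such that $f_{x^\nu}=f_x\circ M^\nu$.

This holds if $f_x(\xi)=g(T(x)\xi+t(x))$, where $T$ and $t$ are continuous and $T(x)$ has full row rank. Indeed, with a right inverse $T(x)^+$, take

$$
M^\nu\xi=\xi+T(x)^+\big[(T(x^\nu)-T(x))\xi+t(x^\nu)-t(x)\big].
$$

Examples 2 and 3 have this form. Let $\mathcal V(0)$ and $X^*$ be the optimal value and solution set of the nominal problem $\min_X\varphi(\cdot,F)$.

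**Theorem 6.1 (price and selection of solutions).** *Assume* (A).

(i) *Let every $f_x$ be $k$-regular on $\Xi$ with $k<m$. Let $\{D_r\}$ be a family of bands or of $d^\infty$-balls, and let $\Pi(x)$ be the limit for $f_x$ in Theorem 4.2 or 4.3. Then*

$$
\mathcal V(r)=\mathcal V(0)+r^{k/m}\min_{x\in X^*}\Pi(x)+o(r^{k/m}).
$$

*Every cluster point of $o(r^{k/m})$-minsup-points minimizes $\Pi$ over $X^*$.*

(ii) *Let every $f_x$ be continuous, piecewise affine, and nonconstant on $\Xi$. Let $D_r$ be as in Theorem 5.4, and put $j^*=\min_{x\in X^*}j(f_x)$. Then there are $c,C>0$ such that, for small $r$,*

$$
c\,r^{2/j^*}\le\mathcal V(r)-\mathcal V(0)\le C\,r^{2/j^*}\log^m(1/r).
$$

*Every cluster point $x$ of $o(r^{2/j^*})$-minsup-points lies in $X^*$ and has $j(f_x)=j^*$.*

*Proof.* Affine changes of variables act continuously on $L^1_{\rm loc}$. Hence $\varphi(\cdot,F)$ is lower semicontinuous and $X^*\ne\emptyset$. For $x\in X^*$,

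$$
\mathcal V(0)\le\mathcal V(r)\le\mathcal V(0)+\Delta(f_x,D_r). \tag{14}
$$

In particular, $\mathcal V(r)\to\mathcal V(0)$. Let $r^\nu\downarrow0$, and let $x^\nu$ be $\varepsilon^\nu$-minsup-points with $\varepsilon^\nu$ as in the statement. Pass to a subsequence with $x^\nu\to\bar x$. Since $\varphi(x^\nu,F)\le\mathcal V(r^\nu)+\varepsilon^\nu$, we have $\bar x\in X^*$. Moreover,

$$
\mathcal V(r^\nu)+\varepsilon^\nu\ge\mathcal V(0)+\Delta(f_{\bar x}\circ M^\nu,D_{r^\nu}). \tag{15}
$$

In case (i), (14) bounds the upper limit of $r^{-k/m}(\mathcal V(r)-\mathcal V(0))$ by $\inf_{X^*}\Pi$. By (15), its lower limit along the subsequence is at least $\Pi(\bar x)$. Both assertions follow.

In case (ii), (14) and Theorem 5.4 give the upper bound. By (15) and Lemma 5.3, $\mathcal V(r^\nu)-\mathcal V(0)$ is eventually at least a positive multiple of $(r^\nu)^{2/j(f_{\bar x})}$. Since $j(f_{\bar x})\ge j^*$ and the sequence $r^\nu$ was arbitrary, the lower bound follows. Comparison with the upper bound forces $j(f_{\bar x})=j^*$. ∎

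### 6.2. Ambiguity sets from samples

Let $F^\nu$ be the empirical distribution function of $\nu$ independent observations from $F$. Example 8 of [23] proves convergence for shrinking balls around $F^\nu$. The next result gives rates. Probabilities are understood as outer or inner probabilities where needed.

**Theorem 6.2 (price under sampling).**

(i) *Let $f$ be $k$-regular on $\Xi$ with $k<m$, let $t>0$, and let $D^\nu$ be the Kolmogorov ball of radius $t/\sqrt\nu$ around $F^\nu$. For every $\varepsilon>0$,*

$$
\operatorname{Prob}\Big\{F\in D^\nu\ \text{and}\ \big|\nu^{k/(2m)}\Delta(f,D^\nu)-\Pi(f,2t)\big|>\varepsilon\Big\}\to0 .
$$

(ii) *Let $f$ and $j$ be as in Theorem 5.4, and let $0<\alpha<1/3$. Let $D^\nu=\{G\in\operatorname{cd}(\Xi):L^\nu\le G\le U^\nu\}$, with arbitrary functions $L^\nu,U^\nu$ computed from the sample. Suppose that, for every $\nu$ and every positive continuous sampling density on $\Xi$, the set $D^\nu$ contains the true distribution function with probability at least $1-\alpha$. Then there is $c>0$ such that, for all large $\nu$,*

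$$
\operatorname{Prob}\{\Delta(f,D^\nu)\ge c\,\nu^{-1/j}\}\ge1-3\alpha .
$$

(iii) *For the same $f$ and $\alpha$, there is $t=t(m,\alpha)$ with the following property. With probability at least $1-\alpha$, the $d^K$-ball and the $d^h$-ball of radius $t/\sqrt\nu$ around $F^\nu$ contain $F$ and have price $O(\nu^{-1/j}\log^m\nu)$.*

*Proof.* (i) Put $Z^\nu=\sqrt\nu(F^\nu-F)$. When $F\in D^\nu$, the set $D^\nu$ is the band with $r^\nu=\nu^{-1/2}$, $l^\nu=Z^\nu-t\le0$, and $u^\nu=Z^\nu+t\ge0$. Fix $\eta\in(0,t)$ and $\delta>0$. Consider any deterministic sequence of such functions with

$$
|Z^\nu(\xi)-Z^\nu(\xi')|\le\eta\quad\text{whenever }\|\xi-\xi'\|_\infty\le\delta. \tag{16}
$$

Along a subsequence, $Z^\nu$ converges at every point of $\delta\mathbb Z^m$, and then $2t-2\eta\le\underline w\le\overline w\le2t+2\eta$. By Theorem 4.1, every limit point of $\nu^{k/(2m)}\Delta(f,D^\nu)$ lies between $\Pi(f,2t-2\eta)$ and $\Pi(f,2t+2\eta)$. If $\eta$ is small, the event in (i) is therefore incompatible with (16) for large $\nu$. Lower orthants form a Donsker class [24], and $F$ is Lipschitz. Hence the upper limit of the probability that (16) fails tends to zero as $\delta\downarrow0$.

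(ii) Take $v$ and $S$ from Lemma 5.3, and put $F_\pm=F\pm\delta\nu^{-1/2}v_S$. For large $\nu$, these have positive continuous densities on $\Xi$. The $\chi^2$-divergence of either law of the sample from the nominal one is at most

$$
\exp\Big(\delta^2\int_\Xi(\partial_Sv)^2/p\Big)-1 .
$$

For small $\delta>0$, both total variation distances are thus at most $\alpha/2$. Under $F$, with probability at least $1-3\alpha$, the set $D^\nu$ then contains both $F_-$ and $F_+$. In that case it contains every member of $\operatorname{cd}(\Xi)$ between them, and Lemma 5.3 applies with $r=\delta\nu^{-1/2}$.

(iii) Kiefer's inequality [17] gives $\operatorname{Prob}\{\sqrt\nu\,d^K(F^\nu,F)>t\}\le C_me^{-t^2}$. Since $d^h\le\sqrt m\,d^K$, both balls contain $F$ with the stated probability when $t$ is large. They then lie in balls of radius $2t/\sqrt\nu$ around $F$, and Theorem 5.4 applies. ∎

When $j=m\ge3$, the order $\nu^{-1/m}$ matches the standard bound for the radius of a Wasserstein confidence ball [13]. The fast concentration of distribution functions improves on that order for piecewise affine costs precisely when every kink inside $\Xi$ omits some coordinate.

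## Appendix

**Proof of Proposition 2.2.** In cases (i), (ii), and (iv), first multiply $f$ by a nonnegative test function that equals $1$ near $\Xi$. The measures below are restricted to a large cube.

(i) After the cutoff, $g=f+C\|\cdot\|_2^2$ is convex for large $C$. Let $\Theta$ be the trace of its Hessian measure, which controls the total variation of that measure. Two applications of Poincaré's inequality give an affine $\pi$ with

$$
\int_{K(y,2H)}|g-\pi|\le CH^2\,\Theta(K(y,2H)).
$$

The supremum of the absolute value of a convex function on $K(y,H)$ is at most a constant times the mean of its absolute value on $K(y,2H)$ [10, section 6.3]. This gives (R1), with $\mu$ a large multiple of the sum of $\Theta$ and Lebesgue measure. Condition (R2) is Aleksandrov's theorem [10, section 6.4].

There is no Cantor part, so the singular part of $\Theta$ is $a\mathcal H^{m-1}|_\Sigma$, where $\Sigma$ is the rectifiable jump set of $\nabla g$ [1, sections 3.7 and 3.9]. At a jump point, the rescaled gradients converge in $L^1_{\rm loc}$ to two constants on the half-spaces $\pm n\cdot z>0$. The rescaled functions are equi-Lipschitz, so they converge locally uniformly. Continuity of the limit makes the jump equal to $an$, which is (R3). Finally, a semialgebraic function is $C^2$ outside finitely many manifolds of dimension less than $m$, and the Cantor part does not charge these.

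(ii) and (iv). Let $\Sigma$ be the union of the hyperplanes of an arrangement on whose cells the original function is affine. Let $\mu$ be a large multiple of the sum of Lebesgue measure and $\mathcal H^{m-1}|_\Sigma$. If $K(y,H)$ misses $\Sigma$, Taylor's formula gives an error $O(H^k)$. Otherwise a constant gives an error $O(H^{k-1})$, and $\Sigma\cap K(y,2H)$ has area at least $H^{m-1}/C$. This proves (R1). Condition (R2) holds off $\Sigma$, and (R3) holds at points on exactly one hyperplane. In (iv), lower semicontinuity supplies the upper bound on the hyperplane itself.

(iii) Take $\Sigma=\partial E$ and let $\mu$ be a large multiple of surface measure. Condition (R1) follows as in the previous case, (R2) holds off $\partial E$, and (R3) holds wherever a Lipschitz chart of $\partial E$ is differentiable. ∎

**Proof of Theorem 4.3.** Here $d_\rho$ refers to the max-norm. For $G\in\operatorname{cd}(\Xi)$, let $\eta=d^L(F,G)$ and

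$$
\tau(\xi)=\min\{t\in\mathbb R:G(\xi+t\mathbf 1)+t\ge F(\xi)\},
$$

so that $|\tau|\le\eta$. Since $F$ is continuous, every point of $\mathbb R^{m+1}$ has the form $z=(\xi-s\mathbf 1,F(\xi)+s)$. Its distances to $\operatorname{hypo}F$ and $\operatorname{hypo}G$ are $s_+$ and $(s+\tau(\xi))_+$. Their absolute difference is at most $|\tau(\xi)|$, equals it for $s\ge\eta$, and vanishes for $s\le-\eta$. With $\sup\emptyset=0$, it follows that

$$
\sup_{R(\xi)\le\rho-\eta}|\tau(\xi)|\le d_\rho(F,G)\le\sup_{R(\xi)\le\rho+\eta}|\tau(\xi)|. \tag{17}
$$

For the upper bound, let $r^\nu\downarrow0$ and $G^\nu\in D_{r^\nu}$. By (3), $\eta^\nu=O(r^\nu)$. By Helly's theorem, the uniformly bounded nondecreasing functions $\rho\mapsto d_\rho(F,G^\nu)/r^\nu$ converge pointwise along a subsequence. The right-continuous version $t$ of the limit satisfies $\int te^{-\rho}\le1$.

Let $y\in\operatorname{int}\Xi$ and $t_1>t(R(y))$. By (17) and the continuity of $R$, we have $|\tau^\nu|<t_1r^\nu$ near $y$ for large $\nu$. Thus $G^\nu$ satisfies (2) near $y$ with $t_1r^\nu$ in place of $\eta$. Apply Theorem 4.1 as in the proof of Theorem 4.2, taking $u^\nu$ and $-l^\nu$ to be the positive and negative parts of $(G^\nu-F)/r^\nu$. We have just shown that $\overline w\le(t\circ R)w_L$ on $\operatorname{int}\Xi$, which gives the bound.

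For the lower bound, first let $t\ge0$ be bounded, Lipschitz, and nondecreasing, with $\int te^{-\rho}<1$. Replacing $\eta$ in (2) by $r\,t(R(\xi))$ defines a family of bands of width $(t\circ R)w_L$. The function $t\circ R$ is Lipschitz, so every $G$ in such a band satisfies $|\tau(\xi)|\le r\,t(R(\xi))+O(r^2)$ uniformly. By (17), $d_\rho(F,G)\le r\,t(\rho)+O(r^2)$. The band therefore lies in $D_r$ for small $r$, and Theorem 4.2 applies.

For a general $t$, use the functions

$$
t_\delta(\rho)=e^{-2\delta}\delta^{-1}\int_\rho^{\rho+\delta}\min\{t(s),1/\delta\}\,ds .
$$

They are of the kind just treated, and $\liminf_{\delta\downarrow0}t_\delta\ge t$. Fatou's lemma completes the proof. ∎
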